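# The Exact Minimax Rate of Imaginary Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-analytic objective can be minimized from noisy values of its imaginary part at complex points. For strongly convex objectives in $n$ variables, Jongeneel bounded the error after $K$ evaluations by $\widetilde O(n^2K^{-2/3})$, and reached the rate $K^{-1}$ for quadratics. We prove the rate $K^{-1}$, with no logarithm, for every strongly convex analytic objective on a compact convex set. We also determine the best constant. It is the value of an extremal problem of Schwarz-lemma type, which we solve for balls and tubes. When the objective extends to a tube over a cube, the minimax error is linear in $n$. The lower bounds cover all adaptive algorithms, and the upper bounds need only two moments of the noise.

***Keywords***: zeroth-order optimization, complex-step derivative, minimax rates, optimal design, Schwarz lemma.

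***AMS Subject Classification (2020)***: 62C20, 62K05, 65D25, 65K05, 90C56.

## 1 Introduction

"*Nature […] will best respond to a logical and carefully thought out questionnaire.*" (R. A. Fisher, 1926)

The complex step reads a derivative off a single function value, but with a bias. Under noise, the compromise between this bias and the variance slows down optimization. We show that a different placement of the queries removes the bias, and we find the best placement.

Consider the problem
$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x),$$
where $\mathcal X\subseteq\mathbb R^n$ is non-empty, closed and convex. We write $\mathcal K$ instead of $\mathcal X$ when this set is compact, and $x^\star$ for a minimizer. Two assumptions hold throughout.

**Assumption 1.1 (Holomorphic extension).** *The set $\Omega\subseteq\mathbb C^n$ is known, open and connected, and $\mathcal D=\Omega\cap\mathbb R^n$ contains $\mathcal X$. The objective lies in $\mathcal H(\Omega)$, the real vector space of holomorphic functions on $\Omega$ that are real on $\mathcal D$.*

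**Assumption 1.2 (Noisy imaginary oracle).** *The $k$-th call, at an adaptively chosen $z_k\in\Omega$, returns $\Im f(z_k)+\xi_k$. Given all earlier answers and all random choices made so far, $\xi_k$ has mean zero and second moment at most $\sigma_\xi>0$.*

The setting of [Jon21] is the domain
$$\Omega=\mathcal D+i(-\bar\delta,\bar\delta)^n.\tag{1.1}$$
The oracle there can also return noisy real parts, which its gradient estimator does not use. Section 6.1 shows that real parts, observed with fresh noise, improve the optimal constant by at most a factor of two.

An algorithm that returns $\widehat x\in\mathcal X$ after at most $K$ calls has error $\operatorname{err}_K(f)=\mathbb E[f(\widehat x)-f(x^\star)]$. For $\mathcal F\subseteq\mathcal H(\Omega)$, let $\mathcal R_K(\mathcal F)$ be the infimum of $\sup_{f\in\mathcal F}\operatorname{err}_K(f)$ over all randomized adaptive algorithms, under independent $\mathcal N(0,\sigma_\xi)$ noise.

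### 1.1 Related work

Differentiation by contour integrals goes back to Lyness and Moler [LM67], and the complex step to Squire and Trapp [ST98]. The complex step is applied to optimization in [JYK21, WS21]. Contours of finite radius give exact gradients in equilibrium propagation [LZ22].

The closest work is [Jon21]. Its Theorems 4.1 and 4.3 give the error $\widetilde O(n^2K^{-2/3})$ for strongly convex objectives. For quadratics it gives $\widetilde O(n^2/K)$, with a matching lower bound for algorithms built on its estimator. We know of no better general bound for this oracle.

With real queries and smoothness of order $\beta>2$, the minimax error is $\Theta((n^2/K)^{(\beta-1)/\beta})$. The exponent is due to [PT90], the upper bound to [ACPT24], and the matching dependence on $n$ to [Zha+26, Log+26]. Infinitely differentiable objectives are considered in [BP16]. For analytic objectives, real queries therefore give $O(K^{-1+\varepsilon})$ for each $\varepsilon>0$. They cannot give $O(K^{-1})$ uniformly on any neighbourhood of the objective; see Section 6.1. For quadratics, real queries give $\Theta(n^2/K)$ [Sha13], and Yu et al. [Yu+23] found the exact constant $\frac12(\operatorname{Tr}H^{-1/2})^2$ for Hessian $H$, unit noise and queries in the unit ball.

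**Contribution.** We first give two explicit algorithms with non-asymptotic error $O(1/K)$. One uses a single call per step. The other has leading term $32n^2\sigma_\xi/(\tau\delta^2K)$, where $\tau$ is the strong-convexity parameter and $\delta$ the sampling radius.

The main result, Theorem 4.6, says that the local minimax error at an objective with interior minimizer $x^\star$ and Hessian $H=\nabla^2f(x^\star)$ is asymptotically
$$\frac{\sigma_\xi}{2K}\Big(\max\big\{\operatorname{Tr}(H^{-1/2}Dh(x^\star)):\ h\in\mathcal H(\Omega)^n,\ \|\Im h\|\le1\text{ on }\Omega\big\}\Big)^2 .$$
The size of $f$ on $\Omega$ and its higher derivatives do not appear. For (1.1) with $\mathcal D=\mathbb R^n$, the worst case over $\tau$-strongly convex objectives is
$$(1+o(1))\,\frac{n\sigma_\xi}{2\tau\bar\delta^2K}.$$
Thus the exponents of both $K$ and $n$ in [Jon21] improve, and the resulting constant is optimal.

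**Structure.** Section 2 locates the bias of the complex step, and Section 3 constructs unbiased estimators. Section 4 contains the algorithms and lower bounds. Section 5 treats nonconvex objectives, and Section 6 compares oracles. Two statistical lemmas are proved in the appendix.

**Notation.** Vector norms are Euclidean and matrix norms are spectral, except for the Frobenius norm $\|\cdot\|_F$. We write $\|x\|_H^2=\langle Hx,x\rangle$ and $z\cdot w=\sum_jz_jw_j$, without conjugation. The closed unit balls of $\mathbb R^n$ and $\mathbb C^n$ are $\mathbb B^n$ and $\mathbb B^n_{\mathbb C}$, and $\mathbb S^{n-1}=\partial\mathbb B^n$. The Jacobian of $h$ is $Dh$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The space $\mathcal H(\Omega)$ carries the topology of locally uniform convergence.

## 2 Bias in imaginary zeroth-order optimization

**Example 2.1 (Origin of the exponent $2/3$).** For $f(x)=x^2/2+x^3/3$ we have $\Im f(x+i\delta)/\delta=f'(x)-\delta^2/3$. Averaging $K$ calls with noise variance $\sigma_\xi$ gives mean squared error $\delta^4/9+\sigma_\xi/(K\delta^2)$, whose minimum over $\delta$ has order $K^{-2/3}$. On the circle around $x$, however,
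$$\Im f(x+\delta e^{i\varphi})=\delta f'(x)\sin\varphi+\tfrac12\delta^2f''(x)\sin2\varphi+\tfrac13\delta^3\sin3\varphi .$$
The complex step fixes $\varphi=\pi/2$ and so confounds the first and third terms. A random phase separates them.

The general statement is Cauchy's formula, written for the imaginary part.

**Lemma 2.2 (Random phase).** *Let $f\in\mathcal H(\Omega)$, $x\in\mathcal D$ and $u\in\mathbb S^{n-1}$, and suppose $x+\zeta u\in\Omega$ for $|\zeta|\le\delta$. If $\varphi$ is uniform on $[0,2\pi)$, then*
$$\langle\nabla f(x),u\rangle=\tfrac2\delta\,\mathbb E\big[\sin\varphi\;\Im f(x+\delta e^{i\varphi}u)\big].$$

*Proof.* Write $f(x+\delta\zeta u)-f(x)=\sum_{j\ge1}c_j\zeta^j$. The coefficients are real and absolutely summable, and $c_1=\delta\langle\nabla f(x),u\rangle$. With $c_0=0$,
$$2\sin\varphi\;\Im f(x+\delta e^{i\varphi}u)=2\sin\varphi\sum_{j\ge1}c_j\sin j\varphi=c_1+\sum_{p\ge1}(c_{p+1}-c_{p-1})\cos p\varphi.\tag{2.1}$$
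Take expectations. ∎

As in the complex step, the term $f(x)$ that causes cancellation in finite differences never enters.

## 3 Unbiased imaginary gradient estimation

### 3.1 Estimation on circles

Let $\mathcal U$ be either $\mathbb S^{n-1}$ or an orthonormal basis of $\mathbb R^n$. Fix $\delta>0$ and $\kappa\in(0,1]$.

**Assumption 3.1 (Sampling radius).** *For all $x\in\mathcal X$, $u\in\mathcal U$ and $|\zeta|\le\delta/\kappa$, we have $x+\zeta u\in\Omega$ and*
$$|\Im f(x+\zeta u)-\Im(\zeta)\langle\nabla f(x),u\rangle|\le M<\infty .$$

For compact $\mathcal X$ this places no restriction on $f$. It holds for some $M$ whenever $\delta/\kappa$ is less than the distance from $\mathcal X$ to $\mathbb C^n\setminus\Omega$. For unbounded $\mathcal X$, finiteness of $M$ is an extra hypothesis. It can be avoided by intersecting $\mathcal X$ with a ball known to contain $x^\star$.

For $m\ge1$, draw a uniform phase $\varphi$, set $\varphi_l=\varphi+2\pi l/m$, and use $m$ calls to form
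$$d_m(x,u)=\frac2{m\delta}\sum_{l=1}^m\sin\varphi_l\,\big(\Im f(x+\delta e^{i\varphi_l}u)+\xi_l\big).$$
This is a randomly rotated version of the trapezoidal rule used in [LM67].

**Lemma 3.2 (Moments of the estimator).** *Under Assumption 3.1, $\mathbb E[d_m(x,u)]=\langle\nabla f(x),u\rangle$ for all $m$. Moreover,*
$$\mathbb E[d_1(x,u)^2]\le2\langle\nabla f(x),u\rangle^2+\tfrac2{\delta^2}(\sigma_\xi+2M^2),$$
$$\operatorname{Var}d_m(x,u)\le\tfrac2{m\delta^2}\big(\sigma_\xi+2mM^2\kappa^{2m-2}\big)\qquad(m\ge3).$$

*Proof.* The noise contribution is centred given $\varphi$ and has second moment at most $2\sigma_\xi/(m\delta^2)$. The remaining contribution is $S/\delta$, where $S$ is the average of (2.1) over the $m$ phases. This average retains only the frequencies divisible by $m$. Hence $\mathbb E[S]=c_1$ and
$$\operatorname{Var}S=\tfrac12\sum_{p=m,2m,\dots}(c_{p+1}-c_{p-1})^2\le\sum_{p\ge m}(c_{p+1}^2+c_{p-1}^2).$$
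Parseval's identity on the circle of radius $\delta/\kappa$ gives $\sum_{j\ge2}c_j^2\kappa^{-2j}\le2M^2$. Therefore $\operatorname{Var}S\le c_1^2+4M^2$ for $m=1$, and $\operatorname{Var}S\le4M^2\kappa^{2m-2}$ for $m\ge3$. ∎

### 3.2 Estimation on generic domains

Circles need not make the best use of $\Omega$. For $Q\subseteq\Omega$, $x\in\mathcal D$ and symmetric $A\succeq0$, define
$$\mathcal A(Q)=\{h\in\mathcal H(\Omega)^n:\|\Im h\|\le1\text{ on }Q\},\qquad\gamma_Q(x,A)=\sup_{h\in\mathcal A(Q)}\operatorname{Tr}(A\,Dh(x)).$$
A ***query set*** is a compact $Q\subset\Omega$ whose interior in $\mathbb C^n$ contains $\mathcal K$.

**Lemma 3.3 (The extremal problem).** *If $Q$ is a query set or $Q=\Omega$, then $\gamma_Q$ is finite and continuous on $\mathcal K\times\{A\succeq0\}$. The supremum defining $\gamma_\Omega$ is attained. For each $\varepsilon>0$ there is a query set $Q$ such that*
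$$\gamma_Q(x,A)\le\gamma_\Omega(x,A)+\varepsilon\operatorname{Tr}A\qquad\text{for all }x\in\mathcal K,\ A\succeq0.\tag{3.1}$$

*Proof.* The components of $\Im h$ are harmonic on $\Omega\subseteq\mathbb R^{2n}$. Interior estimates and the Cauchy–Riemann equations bound the first and second derivatives of $h$ on each compact subset of $\operatorname{int}Q$, uniformly over $\mathcal A(Q)$. This gives finiteness and continuity.

Let $Q_1\subseteq Q_2\subseteq\cdots$ be query sets whose interiors cover $\Omega$. Fix $(x,A)$ and choose $h_j\in\mathcal A(Q_j)$ within $1/j$ of the supremum. After subtracting a real constant, $h_j(x)=0$. The derivative bounds and the connectedness of $\Omega$ make $(h_j)$ locally bounded. By Montel's theorem, a subsequence converges to some $h\in\mathcal A(\Omega)$, and
$$\gamma_\Omega(x,A)\ge\operatorname{Tr}(A\,Dh(x))=\lim_j\gamma_{Q_j}(x,A)\ge\gamma_\Omega(x,A).$$
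So $h$ is extremal and $\gamma_{Q_j}\downarrow\gamma_\Omega$. Dini's theorem on $\mathcal K\times\{A\succeq0:\operatorname{Tr}A=1\}$ and homogeneity in $A$ give (3.1). ∎

The next lemma turns $\gamma_Q$ into an estimator. It combines an infinite-dimensional form of Elfving's duality for optimal designs [Elf52] with stratified sampling. Let $\Lambda(f)$ be the Lipschitz constant of $(z,w)\mapsto\Im f(z)\,w$ on $Q\times\mathbb S^{n-1}$.

**Lemma 3.4 (Optimal estimator).** *For each query set $Q$ there is a sequence $\omega_N\to0$ with the following property. For $x\in\mathcal K$, $A\succ0$ and $N\ge1$, there is an estimator $\widehat g$ using at most $N+\sqrt N$ calls in $Q$ such that, for every $f\in\mathcal H(\Omega)$,*
$$\mathbb E[\widehat g]=\nabla f(x),\qquad\mathbb E\|A(\widehat g-\nabla f(x))\|^2\le\frac{\gamma_Q(x,A)^2}N\big(\sigma_\xi+\Lambda(f)^2\omega_N^2\big).$$

*Proof.* Put $\gamma=\gamma_Q(x,A)$. It is positive, since $\mathcal A(Q)$ contains a positive multiple of the identity map. By homogeneity,
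$$|\operatorname{Tr}(A\,Dh(x))|\le\gamma\max_Q\|\Im h\|\qquad\text{for all }h\in\mathcal H(\Omega)^n.$$
Thus $\Im h|_Q\mapsto\operatorname{Tr}(A\,Dh(x))$ is a well-defined functional of norm $\gamma$ on a subspace of $C(Q;\mathbb R^n)$. By the Hahn–Banach and Riesz theorems, it is represented by an $\mathbb R^n$-valued measure of total variation $\gamma$. The polar decomposition of this measure gives a random pair $(Z,W)\in Q\times\mathbb S^{n-1}$ with $\operatorname{Tr}(A\,Dh(x))=\gamma\,\mathbb E\langle\Im h(Z),W\rangle$. Taking $h$ equal to $f$ times each coordinate vector yields
$$A\nabla f(x)=\gamma\,\mathbb E[\Im f(Z)\,W]\qquad\text{for all }f\in\mathcal H(\Omega).\tag{3.2}$$

By compactness, $Q\times\mathbb S^{n-1}$ has a partition into at most $\sqrt N$ Borel cells of diameter at most $\omega_N$, with $\omega_N\to0$. Let $p_j$ be the probability of cell $j$, and discard cells with $p_j=0$. For $l=1,\dots,N_j$, where $N_j=\lceil Np_j\rceil$, draw $(Z_{jl},W_{jl})$ from the law of $(Z,W)$ conditioned on cell $j$. Query $Z_{jl}$ and call the answer $v_{jl}$. Set
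$$\widehat g=\gamma A^{-1}\sum_j\frac{p_j}{N_j}\sum_{l=1}^{N_j}v_{jl}W_{jl}.$$
This takes at most $N+\sqrt N$ calls and is unbiased by (3.2). The centred terms $v_{jl}W_{jl}-\mathbb E[\Im f(Z)W\mid\text{cell }j]$ are martingale differences with second moments at most $\sigma_\xi+\Lambda(f)^2\omega_N^2$. Finally, $\sum_jp_j^2/N_j\le1/N$. ∎

We now evaluate $\gamma_\Omega$.

**Proposition 3.5 (Three Schwarz lemmas).** *Let $A\succ0$.*

*(i) If $\Omega$ is the open ball in $\mathbb C^n$ with real centre $x$ and radius $R$, then $\gamma_\Omega(x,A)=\frac4{\pi R}\operatorname{Tr}A$.*

*(ii) If $\Omega=\mathbb R^n+iY$, with $Y=-Y$ open, bounded and convex, then*
$$\gamma_\Omega(x,A)=\max\{\operatorname{Tr}(AB):B\in\mathbb R^{n\times n},\ \|By\|\le1\text{ for all }y\in Y\}.$$
*For $Y=(-\bar\delta,\bar\delta)^n$ this is at most $\|A\|_F/\bar\delta$, with equality when $A$ is diagonal.*

*(iii) If $\Omega$ is given by (1.1), where $\mathcal D$ is the open ball with centre $x$ and radius $\rho$, and $\ell=\min\{\rho,\bar\delta\sqrt n\}$, then*
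$$\frac n{\sqrt2\,\ell}\le\gamma_\Omega(x,I_n)\le\frac{4n}{\pi\ell}.$$

*Proof.* Translate so that $x=0$. Suppose $u\in\mathbb S^{n-1}$ and $\zeta u\in\Omega$ for $|\zeta|<R$. Lemma 2.2 and $\mathbb E|\sin\varphi|=2/\pi$ give
$$\|Dh(0)u\|\le4/(\pi R)\qquad\text{for all }h\in\mathcal A(\Omega).\tag{3.3}$$

(i) The upper bound follows by applying (3.3) to an eigenbasis of $A$. For the lower bound, scale to $R=1$ and set
$$h(z)=\frac4\pi\,z\sum_{j\ge0}\frac{(z\cdot z)^j}{2j+1}.$$
Since $Dh(0)=\frac4\pi I_n$, it suffices to show $\|\Im h\|\le1$. By continuity we may assume $z\cdot z=r^2e^{2i\varphi}$ with $0<r<1$. Then $z=e^{i\varphi}(a+ib)$ for real vectors $a\perp b$ with $\|a\|^2-\|b\|^2=r^2$. Since $\|z\|<1$,
$$\|a\|^2\le\tfrac12(1+r^2),\qquad\|b\|^2\le\tfrac12(1-r^2).$$
Write $2\operatorname{artanh}(re^{i\varphi})=p+iq$, where $|q|<\pi/2$. Then
$$h(z)=\frac2{\pi r}(p+iq)(a+ib),\qquad r^2=\frac{\cosh p-\cos q}{\cosh p+\cos q},$$
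and consequently
$$\|\Im h(z)\|^2=\frac4{\pi^2r^2}\big(q^2\|a\|^2+p^2\|b\|^2\big)\le\frac4{\pi^2}\cdot\frac{q^2\cosh p+p^2\cos q}{\cosh p-\cos q}.$$
The right side is at most one exactly when $(1+4p^2/\pi^2)\cos q\le(1-4q^2/\pi^2)\cosh p$. This holds because Euler's products give $0<\cos q\le1-4q^2/\pi^2$ and $1+4p^2/\pi^2\le\cosh p$.

(ii) Take $h\in\mathcal A(\Omega)$, $y\in Y$ and $w\in\mathbb S^{n-1}$. The function $\zeta\mapsto w\cdot(h(\zeta y)-h(0))$ fixes $0$ and, by the maximum principle, maps the strip $|\Im\zeta|<1$ into itself. The strip is conformally a disc, so the Schwarz lemma gives $|w\cdot Dh(0)y|\le1$. Hence $B=Dh(0)$ is feasible. Conversely, every feasible $B$ defines the element $z\mapsto Bz$ of $\mathcal A(\Omega)$.

For the cube, averaging $\|By\|^2\le1$ over the vertices gives $\bar\delta\|B\|_F\le1$, whence $\operatorname{Tr}(AB)\le\|A\|_F/\bar\delta$. If $A$ is diagonal, $B=A/(\bar\delta\|A\|_F)$ is feasible and attains this value.

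(iii) For $u$ uniform on $\{\pm n^{-1/2}\}^n$, (3.3) applies with $R=\ell$. Hence $\operatorname{Tr}Dh(0)=n\,\mathbb E\langle u,Dh(0)u\rangle\le4n/(\pi\ell)$.

For the lower bound, define $\Phi(w)=2^{-1/2}\,w\,e^{-w\cdot w/4}$. If $\|\Im w\|\le1$ and $t=\|\Re w\|^2$, then
$$\|\Phi(w)\|^2\le\tfrac12(1+t)e^{(1-t)/2}\le1.\tag{3.4}$$
So $z\mapsto-i\Phi(iz/\rho)$ lies in $\mathcal A(\Omega)$, and its Jacobian at $0$ has trace $n/(\sqrt2\rho)$. The map $z\mapsto z/(\bar\delta\sqrt n)$ also lies in $\mathcal A(\Omega)$. Take the better of the two. ∎

## 4 Strongly convex optimization at the parametric rate

### 4.1 Strong convexity and nondegeneracy

We call $f$ ***$\tau$-strongly convex*** on $\mathcal X$ if
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\tau2\|y-x\|^2\qquad\text{for all }x,y\in\mathcal X.$$
We call $f$ ***nondegenerate*** on $\mathcal K$ if it has a unique minimizer $x^\star$ there and $H=\nabla^2f(x^\star)\succ0$. When $\mathcal K$ has interior points, strong convexity implies nondegeneracy. The exact constant will require only the latter.

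### 4.2 Non-asymptotic convergence rates

**Algorithm 1 (Single-point descent).** Start at $x_1\in\mathcal K$. For $k=1,\dots,K$, draw $u_k$ uniformly from $\mathcal U$ and set
$$g_k=n\,d_1(x_k,u_k)\,u_k,\qquad x_{k+1}=\Pi_{\mathcal K}(x_k-\mu_kg_k).$$

**Theorem 4.1 (Convergence rate of Algorithm 1).** *Let $f$ be $\tau$-strongly convex on $\mathcal K$, let Assumption 3.1 hold, and put $G=\max_{\mathcal K}\|\nabla f\|$. With $\mu_k=2/(\tau(k+1))$ and output $\widehat x=\frac2{K(K+1)}\sum_{k=1}^Kkx_k$,*
$$\operatorname{err}_K(f)\le\frac{2V_1}{\tau(K+1)},\qquad V_1=2nG^2+\frac{2n^2}{\delta^2}(\sigma_\xi+2M^2).$$

*Proof.* We use the weighted averaging argument of [LSB12]. Since $\mathbb E[u_ku_k^{\mathsf T}]=I_n/n$, Lemma 3.2 shows that $g_k$ has conditional mean $\nabla f(x_k)$ and second moment at most $V_1$. Fix $x\in\mathcal K$ and put $r_k=\mathbb E\|x_k-x\|^2$. Non-expansiveness of the projection and strong convexity give
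$$\mathbb E[f(x_k)-f(x)]\le\frac{1-\tau\mu_k}{2\mu_k}r_k-\frac1{2\mu_k}r_{k+1}+\frac{\mu_k}2V_1.\tag{4.1}$$
After multiplication by $k$, the right side is at most $\frac\tau4\big(k(k-1)r_k-k(k+1)r_{k+1}\big)+V_1/\tau$. Take $x=x^\star$, sum over $k$, and apply Jensen's inequality. ∎

This already replaces $\widetilde O(K^{-2/3})$ in [Jon21, Theorem 4.1] by $O(K^{-1})$, with no further hypothesis on $f$. When the noise is small, however, $G$ and $M$ dominate $V_1$. The next algorithm removes both from the leading term. It uses an accelerated stochastic scheme of the type in [GL12] with a two-phase schedule as in [Sti19]. Orthonormal frames are combined with acceleration for real queries in [Log+26].

**Algorithm 2 (Accelerated descent).** Let $\mathcal U$ be an orthonormal basis and start at $p_1=x_1\in\mathcal X$. For $t=1,\dots,2T$, set
$$y_t=\frac{x_t+\alpha_tp_t}{1+\alpha_t},\qquad w_t=(1-\alpha_t)p_t+\alpha_ty_t,\qquad g_t=\sum_{u\in\mathcal U}d_m(y_t,u)\,u,$$
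$$p_{t+1}=\Pi_{\mathcal X}(w_t-\alpha_tg_t/\tau),\qquad x_{t+1}=(1-\alpha_t)x_t+\alpha_tp_{t+1}.$$
Return $x_{2T+1}$. The number of calls is $K=2nmT$.

**Theorem 4.2 (Convergence rate of Algorithm 2).** *Let $f$ be $\tau$-strongly convex with $L$-Lipschitz gradient on $\mathcal X$, which may be unbounded. Let Assumption 3.1 hold with $\kappa<1$, and choose $m\ge3$ with $2mM^2\kappa^{2m-2}\le\sigma_\xi$. Put $q=\lceil\sqrt{2L/\tau}\,\rceil$, $\alpha_t=1/q$ for $t\le T$, and $\alpha_t=2/(2q+t-T)$ for $t>T$. Then*
$$\operatorname{err}_K(f)\le\frac{32\,n^2\sigma_\xi}{\tau\delta^2K}+2\big(f(x_1)-f(x^\star)\big)\exp\Big(-\frac K{2nmq}\Big).$$

*Proof.* All iterates lie in $\mathcal X$. By Lemma 3.2, $e_t=g_t-\nabla f(y_t)$ is conditionally centred, with $\mathbb E\|e_t\|^2\le V:=4n\sigma_\xi/(m\delta^2)$.

Drop the index $t$ and mark the next iterate by $+$. The definitions give $y=(1-\alpha)x+\alpha w$, so $x^+-y=\alpha(p^+-w)$. Since $L\alpha^2\le\tau/2$, smoothness and then strong convexity give
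$$\begin{aligned}f(x^+)&\le f(y)+\langle\nabla f(y),x^+-y\rangle+\tfrac\tau4\|p^+-w\|^2\\&\le(1-\alpha)f(x)+\alpha f(x^\star)-\tfrac{\alpha\tau}2\|y-x^\star\|^2+\alpha\langle g-e,p^+-x^\star\rangle+\tfrac\tau4\|p^+-w\|^2.\end{aligned}$$
Optimality of the projection, convexity of the squared norm and Young's inequality give, respectively,
$$\begin{aligned}\alpha\langle g,p^+-x^\star\rangle&\le\tfrac\tau2\big(\|w-x^\star\|^2-\|p^+-x^\star\|^2-\|p^+-w\|^2\big),\\\|w-x^\star\|^2&\le(1-\alpha)\|p-x^\star\|^2+\alpha\|y-x^\star\|^2,\\-\alpha\langle e,p^+-w\rangle&\le\tfrac\tau4\|p^+-w\|^2+\alpha^2\|e\|^2/\tau.\end{aligned}$$
Also $\mathbb E\langle e,w-x^\star\rangle=0$. Hence $\Psi_t=\mathbb E[f(x_t)-f(x^\star)+\frac\tau2\|p_t-x^\star\|^2]$ satisfies
$$\Psi_{t+1}\le(1-\alpha_t)\Psi_t+\alpha_t^2V/\tau.$$

The first $T$ steps give $\Psi_{T+1}\le e^{-T/q}\Psi_1+V/(\tau q)$. For $t>T$ and $k=2q+t-T$, the recursion gives $k(k-1)\Psi_{t+1}\le(k-1)(k-2)\Psi_t+4V/\tau$. Summing,
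$$(2q+T)(2q+T-1)\Psi_{2T+1}\le2q(2q-1)e^{-T/q}\Psi_1+(4q-2+4T)V/\tau.$$
Thus $\Psi_{2T+1}\le e^{-T/q}\Psi_1+4V/(\tau T)$. Strong convexity gives $\Psi_1\le2(f(x_1)-f(x^\star))$. Substitute $T=K/(2nm)$. ∎

For fixed $\kappa$ one can take $m=O(\log(2+M^2/\sigma_\xi))$. So the size of the extension affects only the length of the transient, and only logarithmically.

**Example 4.3 (The domain (1.1)).** Suppose the distance $\rho\in(0,\infty]$ from $\mathcal X$ to $\mathbb R^n\setminus\mathcal D$ is positive. Let $\mathcal U$ be the Hartley basis, whose entries $n^{-1/2}(\cos\frac{2\pi jk}n+\sin\frac{2\pi jk}n)$ have modulus at most $\sqrt{2/n}$. With $\kappa=3/4$ and $\delta=\frac12\min\{\rho,\bar\delta\sqrt n\}$, the discs of Assumption 3.1 lie in $\Omega$. The leading term of Theorem 4.2 becomes
$$\frac{128\,\sigma_\xi}{\tau K}\max\Big\{\frac{n^2}{\rho^2},\frac n{\bar\delta^2}\Big\}.$$
By Theorem 4.6 and Proposition 3.5(iii), neither term in the maximum can be dropped. For $\mathcal D=\mathbb R^n$ the bound is linear in $n$. This is consistent with the lower bound $\Omega(n^2/K)$ of [Jon21, Theorem 4.5], whose estimator takes imaginary steps of Euclidean length below one. The cube admits steps of length of order $\bar\delta\sqrt n$.

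### 4.3 Optimal convergence rates

**Theorem 4.4 (Bounds from below).** *Let the noise be independent $\mathcal N(0,\sigma_\xi)$.*

*(i) Suppose $R=\sup_\Omega\|\Im z\|<\infty$ and $r\mathbb B^n\subseteq\mathcal X$. If $\mathcal F$ contains the quadratics $\frac\tau2z\cdot z-\tau a\cdot z$ for all $a\in r\mathbb B^n$, then for every $K$,*
$$\mathcal R_K(\mathcal F)\ge\frac12\Big(\frac{\tau R^2K}{n^2\sigma_\xi}+\frac{\pi^2}{\tau r^2}\Big)^{-1}.$$

*(ii) Let $f$ be nondegenerate on $\mathcal K$, with $x^\star$ in the interior of $\mathcal K\subset\mathbb R^n$. For every neighbourhood $\mathcal F$ of $f$,*
$$\liminf_{K\to\infty}K\,\mathcal R_K(\mathcal F)\ge\tfrac12\sigma_\xi\,\gamma_\Omega(x^\star,H^{-1/2})^2.$$

*Proof.* Both parts apply Lemma A.1 to a family $f_\theta=f+\theta\cdot h$ with $h\in\mathcal A(\Omega)$ and $\theta\in[-b,b]^n$.

(i) Take $f=\frac\tau2z\cdot z$, $h(z)=-z/R$ and $b=\tau Rr/\sqrt n$. The minimizer of $f_\theta$ is $\theta/(\tau R)\in r\mathbb B^n$, and the error is $\frac\tau2\mathbb E\|\widehat x-\theta/(\tau R)\|^2$. Apply Lemma A.1 with $B=I_n/(\tau R)$.

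(ii) Fix $h\in\mathcal A(\Omega)$ and $\eta\in(0,1)$, and take $b=K^{-1/3}$. Choose a closed ball $U\subseteq\mathcal K$ around $x^\star$ on which $\nabla^2f\succeq(1-\eta/2)H$. On $\mathcal K\setminus U$, the function $f-f(x^\star)$ is bounded away from zero. So for large $K$ and all $\theta\in[-b,b]^n$, we have $f_\theta\in\mathcal F$, $\nabla^2f_\theta\succeq(1-\eta)H$ on $U$, and $f_\theta>f_\theta(x^\star)$ on $\mathcal K\setminus U$.

Replacing an output outside $U$ by $x^\star$ therefore lowers the error for every $\theta$, and we may assume $\widehat x\in U$. By the implicit function theorem, the minimizer of $f_\theta$ is
$$x_\theta=x^\star-H^{-1}Dh(x^\star)^{\mathsf T}\theta+O(b^2).$$
Put $S=H^{1/2}(x^\star-\widehat x)$ and $B=H^{-1/2}Dh(x^\star)^{\mathsf T}$. Then $H^{1/2}(x_\theta-\widehat x)=S-B\theta+O(b^2)$, while $f_\theta(\widehat x)-f_\theta(x_\theta)\ge\frac{1-\eta}2\|\widehat x-x_\theta\|_H^2$. Minkowski's inequality and Lemma A.1 give
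$$\sup_\theta\Big(\frac{2\operatorname{err}_K(f_\theta)}{1-\eta}\Big)^{1/2}\ge\frac{|\operatorname{Tr}(H^{-1/2}Dh(x^\star))|}{(K/\sigma_\xi+n\pi^2K^{2/3})^{1/2}}-O(K^{-2/3}),$$
where the remainder does not depend on the algorithm. Multiply by $\sqrt K$, let $K\to\infty$ and then $\eta\to0$, and maximize over $h$. ∎

To match this bound we follow Le Cam's one-step principle: a cheap pilot is followed by one accurate Newton step. A pilot estimate of the Hessian also guides the sampling in [Yu+23].

**Algorithm 3 (Optimally designed Newton step).** The input is a query set $Q$ and a sufficiently large budget $K$.

1. Compute the estimate $\widehat f$ of Lemma A.2(ii) with $7\lfloor K^{9/10}/7\rfloor$ calls.
2. Let $x'$ be the lexicographically first minimizer of $\widehat f$ on $\mathcal K$. Round it to a point $\widetilde x$ of a fixed finite $1/K$-net of $\mathcal K$. Round the entries of $\nabla^2\widehat f(\widetilde x)$ to $K^{-1}\mathbb Z$ to obtain $\widehat H$. If $\widehat H\not\succ0$, return $\widetilde x$.
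3. Compute $\widehat g$ from Lemma 3.4 with $x=\widetilde x$, $A=\widehat H^{-1/2}$ and $N=\lfloor K-K^{9/10}-\sqrt K\rfloor$.
4. Return the minimizer $\widehat x$ of $\langle\widehat g,x-\widetilde x\rangle+\frac12\|x-\widetilde x\|_{\widehat H}^2$ over $\mathcal T=\mathcal K\cap(\widetilde x+K^{-4/15}\mathbb B^n)$.

The rounding leaves countably many designs in step 3, so their selection is measurable. The algorithm uses no parameter of $f$ or of the noise.

**Theorem 4.5 (Convergence rate of Algorithm 3).** *Let $f_0$ be nondegenerate on $\mathcal K$, with minimizer $x_0^\star$ and Hessian $H_0$ there. For each $\varepsilon>0$ there is a neighbourhood $\mathcal F$ of $f_0$ such that, under Assumption 1.2,*
$$\limsup_{K\to\infty}K\sup_{f\in\mathcal F}\operatorname{err}_K(f)\le\tfrac12\sigma_\xi\,\gamma_Q(x_0^\star,H_0^{-1/2})^2+\varepsilon.$$

*Proof.* Let $Q'\subset\Omega$ be a compact neighbourhood of $Q$, and put $\mathcal F=\{f:\max_{Q'}|f-f_0|<\eta\}$. By Cauchy's estimates, the derivatives of $f\in\mathcal F$ up to order three are within $O(\eta)$ of those of $f_0$ near $Q$. In particular, $\Lambda(f)$ is bounded on $\mathcal F$.

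Let $U$ be the intersection of $\mathcal K$ with a small closed ball around $x_0^\star$. For small $\eta$, there are $\lambda,c>0$ such that every $f\in\mathcal F$ satisfies
$$\nabla^2f\succeq\lambda I_n\ \text{ on }U,\qquad f\ge\min_{\mathcal K}f+c\ \text{ on }\mathcal K\setminus U.$$
Each such $f$ is nondegenerate, and its pair $(x^\star,H)$ tends to $(x_0^\star,H_0)$ uniformly as $\eta\to0$. Below, all $O(\cdot)$ and $o(\cdot)$ terms are deterministic and uniform over $\mathcal F$. Put $t=K^{-3/10}$ and $s=K^{-4/15}$, so that $t=o(s)$ and $s^2=o(K^{-1/2})$.

*The pilot.* By Lemma A.2(ii), outside an event of probability $O(K^{-6/5})$, $\widehat f$ is within $3t$ of $f$ minus a constant in $C^2(\mathcal K)$. The loss is bounded on $\mathcal K$, so the exceptional event contributes $o(1/K)$. Condition on a pilot outcome outside it.

Then $f(x')\le f(x^\star)+6t$, so $x'\in U$ for large $K$. The optimality conditions at $x^\star$ and $x'$ give
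$$\lambda\|x'-x^\star\|^2\le\langle\nabla f(x')-\nabla f(x^\star),x'-x^\star\rangle\le\langle\nabla f(x')-\nabla\widehat f(x'),x'-x^\star\rangle\le3t\|x'-x^\star\|.$$
Hence $\|\widetilde x-x^\star\|+\|\widehat H-H\|=O(t)$. For large $K$ it follows that $\widehat H\succeq\frac\lambda2I_n$ and $x^\star\in\mathcal T$.

*The Newton step.* On $\mathcal T$ we have $\|\nabla^2f-\widehat H\|=O(s)$, so $\nabla^2f\succeq(1-Cs)\widehat H$ there for some constant $C$. The gradient of the quadratic model at $\widehat x$ equals $\nabla f(\widehat x)+e$, where
$$\|e-(\widehat g-\nabla f(\widetilde x))\|=O(s^2).$$
Since $x^\star\in\mathcal T$, optimality of $\widehat x$ gives $\langle\nabla f(\widehat x)+e,\widehat x-x^\star\rangle\le0$. Therefore
$$f(\widehat x)-f(x^\star)\le-\langle e,\widehat x-x^\star\rangle-\frac{1-Cs}2\|\widehat x-x^\star\|_{\widehat H}^2\le\frac{\|\widehat H^{-1/2}e\|^2}{2(1-Cs)}.$$
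By Lemma 3.4 and Minkowski's inequality, the conditional expectation of the right side is at most
$$\frac1{2(1-Cs)}\Big(\gamma_Q(\widetilde x,\widehat H^{-1/2})\sqrt{(\sigma_\xi+o(1))/N}+O(s^2)\Big)^2.$$
Now $N/K\to1$, and $\gamma_Q$ is uniformly continuous on compact sets. Thus $K\operatorname{err}_K(f)\le\frac12\sigma_\xi\gamma_Q(x^\star,H^{-1/2})^2+o(1)$. Choosing $\eta$ small completes the proof. ∎

We arrive at the main result.

**Theorem 4.6 (Exact local minimax constant).** *Let $f\in\mathcal H(\Omega)$ be nondegenerate on $\mathcal K$, with $x^\star$ in the interior of $\mathcal K$. With infima taken over the neighbourhoods $\mathcal F$ of $f$,*
$$\inf_{\mathcal F}\liminf_{K\to\infty}K\,\mathcal R_K(\mathcal F)=\inf_{\mathcal F}\limsup_{K\to\infty}K\,\mathcal R_K(\mathcal F)=\frac{\sigma_\xi}2\,\gamma_\Omega(x^\star,H^{-1/2})^2.$$

*Proof.* Combine Theorem 4.4(ii), Theorem 4.5 and (3.1). ∎

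The query set in (3.1) does not depend on $f$. Hence, for each $\varepsilon$, one algorithm attains the constant $\frac12\sigma_\xi(\gamma_\Omega+\varepsilon\operatorname{Tr}H^{-1/2})^2$ for all nondegenerate objectives at once.

On a complex ball of radius $R$ around $x^\star$, the exact constant is $8\sigma_\xi(\operatorname{Tr}H^{-1/2})^2/(\pi R)^2$. This is $16/\pi^2$ times the lower bound obtained from linear perturbations. On a symmetric convex tube, linear perturbations are already the hardest, which leads to a global statement.

**Corollary 4.7 (Exact minimax error on a tube).** *Let $\Omega=\mathbb R^n+i(-\bar\delta,\bar\delta)^n$ and $r\mathbb B^n\subseteq\mathcal K$ for some $r>0$. Let $\mathcal F\subset\mathcal H(\Omega)$ be any compact family of functions that are $\tau$-strongly convex on $\mathcal K$, containing the quadratics of Theorem 4.4(i). Then*
$$\lim_{K\to\infty}K\,\mathcal R_K(\mathcal F)=\frac{n\sigma_\xi}{2\tau\bar\delta^2}.$$

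*Proof.* The lower bound is Theorem 4.4(i) with $R=\bar\delta\sqrt n$. For the upper bound, choose $Q$ by (3.1). Since $H\succeq\tau I_n$, Proposition 3.5(ii) gives $\gamma_Q(x^\star,H^{-1/2})\le(\sqrt n/\bar\delta+\varepsilon n)/\sqrt\tau$ for all $f\in\mathcal F$. Cover $\mathcal F$ by finitely many neighbourhoods from Theorem 4.5, and let $\varepsilon\to0$. ∎

### 4.4 Online optimization

Logarithmic regret is proved in [Jon21] for quadratic losses. An unbiased estimator extends it to analytic losses, by the argument of [HAK07].

**Theorem 4.8 (Regret of Algorithm 1).** *Let $f_1,\dots,f_K$ be fixed in advance and satisfy the hypotheses of Theorem 4.1 with common constants. Run Algorithm 1 with $\mu_k=1/(\tau k)$, querying $f_k$ at step $k$. Then*
$$\sum_{k=1}^K\mathbb E[f_k(x_k)]-\min_{x\in\mathcal K}\sum_{k=1}^Kf_k(x)\le\frac{V_1}{2\tau}(1+\log K).$$

*Proof.* Inequality (4.1) holds for $f_k$, with right side $\frac\tau2((k-1)r_k-kr_{k+1})+V_1/(2\tau k)$. Sum over $k$. ∎

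## 5 Outlook: nonconvex objectives

Theorem 4.6 already covers global minimization of nonconvex functions with a nondegenerate minimizer. Without nondegeneracy, the pilot alone gives the following.

**Theorem 5.1 (Global minima and critical points).** *Let $f\in\mathcal H(\Omega)$, and take $\widehat f$ and $V_0$ from Lemma A.2(i) with $N=K$. Let $x'$ minimize $\widehat f$ and $x''$ minimize $\|\nabla\widehat f\|$ on $\mathcal K$. Then $\mathbb E[f(x')]-\min_{\mathcal K}f\le2\sqrt{V_0/K}$. If $f$ has a critical point in $\mathcal K$, then $\mathbb E\|\nabla f(x'')\|^2\le4V_0/K$.*

*Proof.* Comparison with a true minimizer, respectively a true critical point, bounds $f(x')-\min_{\mathcal K}f$ and $\|\nabla f(x'')\|$ by twice the $C^2(\mathcal K)$ error of $\widehat f$. ∎

In fixed dimension this improves the stationarity rate $\widetilde O(K^{-1/3})$ of [Jon21, Theorem 5.1]. We do not control the growth of $V_0$ with $n$, so it does not supersede that result in high dimension.

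## 6 Discussion

### 6.1 On real parts and real points

**Proposition 6.1 (Other oracles).** *Let $f$ be as in Theorem 4.6.*

*(i) If each call returns both $\Re f(z)$ and $\Im f(z)$, with independent $\mathcal N(0,\sigma_\xi)$ errors, the two infima in Theorem 4.6 decrease by at most a factor of two.*

*(ii) If calls return only $f(x)+\xi$ at real points, with the same noise, then $K\mathcal R_K(\mathcal F)\to\infty$ for every neighbourhood $\mathcal F$ of $f$.*

*Proof.* Lemma A.1 and Theorem 4.4(ii) use the condition $h\in\mathcal A(\Omega)$ only to ensure that the coefficient vectors of $\theta$ in the answers to one call have total squared norm at most one.

For (i), take an extremal $h$ with $h(x^\star)=0$ and replace it by $\Phi\circ h$. By (3.4), $\|\Phi\circ h\|\le1$ on $\Omega$, and the Jacobian at $x^\star$ is $Dh(x^\star)/\sqrt2$.

For (ii), take $h_j(z)=n^{-1/2}\sin(\nu(z_j-x_j^\star))$. Then $\|h\|\le1$ on $\mathbb R^n$ and $Dh(x^\star)=\nu I_n/\sqrt n$. Let $\nu\to\infty$. ∎

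Part (ii) reflects the classical fact that analytic regression on the real line is slower than parametric. We include it to show that Theorem 4.1 cannot be recovered from a method with real queries.

### 6.2 Future work

Theorem 4.6 is asymptotic at fixed $n$. Algorithm 3 may need a very large budget, and its design comes from an existence argument. Theorem 4.2 is explicit but loses a constant factor. We leave open whether an efficient method attains the exact constant after polynomially many calls. Our upper bounds also rely on centred noise, so systematic rounding errors need a separate analysis.

### 6.3 Conclusion

The exponent $2/3$ comes from fixing the phase of the complex step. The oracle itself supports the rate $1/K$, and the best constant is determined by the noise level, the query domain, the minimizer and the Hessian there.

## Appendix

### A Auxiliary results

The first lemma is the van Trees inequality [GL95] for adaptive queries.

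**Lemma A.1 (Information bound).** *Let $f\in\mathcal H(\Omega)$, $h\in\mathcal A(\Omega)$ and $f_\theta=f+\theta\cdot h$. Let $S\in\mathbb R^n$ be computed from $K$ adaptive calls to $f_\theta$ with independent $\mathcal N(0,\sigma_\xi)$ noise. For $B\in\mathbb R^{n\times n}$ and $b>0$,*
$$\sup_{\theta\in[-b,b]^n}\mathbb E_\theta\|S-B\theta\|^2\ge\frac{(\operatorname{Tr}B)^2}{K/\sigma_\xi+n\pi^2/b^2}.$$

*Proof.* Assume the left side is finite. Give $\theta$ the density $\varpi(\theta)=\prod_jb^{-1}\cos^2(\pi\theta_j/(2b))$ on $[-b,b]^n$. Conditionally on the algorithm's random seed, the joint density of $\theta$ and the answers $v_k$ is
$$P\propto\varpi(\theta)\prod_{k=1}^K\exp\Big(-\frac{(v_k-\Im f(z_k)-\theta\cdot\Im h(z_k))^2}{2\sigma_\xi}\Big),$$
where $z_k$ is a function of $v_1,\dots,v_{k-1}$. Hence
$$\nabla_\theta\log P=\nabla\log\varpi(\theta)+\sigma_\xi^{-1}\sum_k\xi_k\Im h(z_k).$$
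The summands are orthogonal in $L^2$, so $\mathbb E\|\nabla_\theta\log P\|^2\le n\pi^2/b^2+K/\sigma_\xi$. Since $\varpi$ vanishes on the boundary, integration by parts in $\theta$ gives $\mathbb E\langle S-B\theta,\nabla_\theta\log P\rangle=\operatorname{Tr}B$. Apply the Cauchy–Schwarz inequality. ∎

Write $\|g\|_{C^2(\mathcal K)}=\max_{\mathcal K}\max\{|g|,\|\nabla g\|,\|\nabla^2g\|\}$. Fix $x_\circ\in\mathcal K$ and put $f_\circ=f-f(x_\circ)$.

**Lemma A.2 (Global pilot).** *For each query set $Q$ there is $C=C(\mathcal K,Q)$ such that the following holds for all $f\in\mathcal H(\Omega)$, with $V_0=C(\sigma_\xi+\max_Q|\Im f|^2)$.*

*(i) From $N$ calls in $Q$ one can compute a smooth $\widehat f$ with $\mathbb E\|\widehat f-f_\circ\|_{C^2(\mathcal K)}^2\le V_0/N$.*

*(ii) From $7N$ calls in $Q$ one can compute a smooth $\widehat f$ such that, for all $t>0$,*
$$\mathbb P\big(\|\widehat f-f_\circ\|_{C^2(\mathcal K)}>3t\big)\le35\big(V_0/(Nt^2)\big)^4.$$

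*Proof.* (i) Choose $\rho>0$ with $\mathcal K+2\rho\mathbb B^n_{\mathbb C}\subseteq Q$. Let $\psi$ be a smooth radial probability density on $\mathbb C^n$ supported in $\rho\mathbb B^n_{\mathbb C}$. The mean-value property gives $\Im f(\zeta)=\int_Q\Im f(z)\psi(\zeta-z)\,\mathrm dV(z)$ whenever $\operatorname{dist}(\zeta,\mathcal K)<\rho$.

Let $O\subset\mathbb R^n$ be the open $\rho$-neighbourhood of $\mathcal K$, which is bounded and convex. Let $\nabla_y$ denote the gradient in the imaginary directions. By the Cauchy–Riemann equations,
$$\nabla f(x)=\int_Q\Im f(z)\,(\nabla_y\psi)(x-z)\,\mathrm dV(z)\qquad(x\in O).$$
Integration along segments yields $f_\circ=\mathbb E[\Im f(Z)\,k_Z]$ on $O$, where $Z$ is uniform on $Q$ and
$$k_z(x)=\operatorname{vol}(Q)\int_0^1\big\langle(\nabla_y\psi)(x_\circ+s(x-x_\circ)-z),\,x-x_\circ\big\rangle\,\mathrm ds.$$

Query independent copies $Z_1,\dots,Z_N$, with answers $v_l$, and put $\widehat f=N^{-1}\sum_lv_lk_{Z_l}$. The functions $k_z$, $z\in Q$, form a bounded set in the Hilbert space $W^{n+3,2}(O)$. The terms $v_lk_{Z_l}-f_\circ$ are martingale differences in this space, hence orthogonal. This proves the bound in the Sobolev norm, and Sobolev embedding transfers it to $C^2(\mathcal K)$.

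(ii) We use the median device of [NY83]. Compute seven successive estimates as in (i). Select one whose fourth-smallest $C^2(\mathcal K)$ distance to the seven estimates, itself included, is least.

Suppose four estimates are within $t$ of $f_\circ$. Then the selected one is within $2t$ of four estimates. The two groups of four intersect, so the selected one is within $3t$ of $f_\circ$. Given the past, each estimate is further than $t$ from $f_\circ$ with probability at most $V_0/(Nt^2)$. A union bound over the $\binom74=35$ sets of four estimates finishes the proof. ∎
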